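\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hone}{\mathcal{H}_1}
\newcommand{\Hexp}{\mathcal{H}_{\mathrm{expected}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf The Number of Exchanges in Pairwise-Optimal Gossip Coverage:\\ Junctions, Combs and Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the pairwise-optimal gossip algorithm of Durham, Carli and Bullo, $N$ robots partition a weighted graph with $n$ vertices by repeatedly merging two adjacent territories and splitting the union optimally. The algorithm is known to stop after finitely many exchanges. We ask how many, when edge lengths, vertex weights and the initial partition are arbitrary, and we show that the answer depends on the shape of the environment. On a tree with a single three-way junction and $O(N^2)$ vertices, some order of meetings can produce $2^{\Omega(\sqrt N)}$ exchanges. On a comb-shaped occupancy grid with $O(N)$ suitably weighted cells, there is an initial partition from which every order needs $2^{\Omega(N)}$ exchanges. On a path, no order produces more than $(N-1)\binom n2$ exchanges, and this is tight up to a constant factor for $N\ge9$ and $n\ge6N$. Hence, on the subdivisions of a fixed connected graph other than a cycle, the worst-case number of exchanges is polynomial exactly when that graph is a path.
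\end{abstract}

\section{Introduction}

A team of robots serving a building can share the work by giving each robot a territory. When communication is scarce, the territories must be negotiated two robots at a time. Durham, Carli and Bullo~\cite{DCB} proposed the strongest such negotiation for an environment described by a graph: two neighbors pool their territories and divide the pool in the best possible way. They proved that, under persistent communication, the team reaches a \emph{pairwise-optimal} partition in finite time.

This paper asks for which shapes of environment that time is polynomially bounded. We count \emph{exchanges}, that is, meetings at which territory changes hands, so that the answer does not depend on how long the robots wait between useful meetings. Trees are a natural test. On a tree, a central planner can compute a globally optimal partition with $O(Nn^2)$ operations~\cite{Tamir}, and one might expect gossip to reach its weaker goal quickly as well. We show that a single fork in a corridor can prevent this.

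Gossip coverage was introduced for continuous domains in~\cite{BCF}. The journal version~\cite{DCFB} of~\cite{DCB} bounds the computation and communication needed for one meeting. Other distributed coverage algorithms, with approximation guarantees, appear in~\cite{SAS,Iwase}; in~\cite{Iwase} the iterations are bounded through the smallest possible improvement of the cost. We know of no earlier superpolynomial lower bound for the pairwise-optimal algorithm, nor of a polynomial upper bound on paths that is independent of the weights. The centralized $k$-means method has bounds that are polynomial in the size and spread of the data~\cite{HS}, and it can take exponential time in the plane~\cite{Vattani}.

The closest results concern local search with freely chosen pairwise interactions. For Boolean variables on a tree, every improving sequence has at most quadratic length, whereas three-valued variables on a path admit exponentially long ones~\cite{KCJ}. One additional Boolean variable of large degree can create exponentially long sequences~\cite{CJKMV}. There are also Boolean instances on which every improving sequence from a given start to a local optimum is exponentially long~\cite{MT,MS}, most recently at pathwidth three~\cite{KV}. These constructions do not apply directly to coverage, where the interactions must arise from distances and a meeting considers every split of two territories. Indeed, our upper bound shows that the path example of~\cite{KCJ} has no counterpart in a corridor.

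We make three contributions. First, we show that one vertex of degree three allows $2^{\Omega(\sqrt N)}$ exchanges, for suitable weights and a suitable order of meetings. The three legs act as stacks in a recursion resembling the Towers of Hanoi. Second, we construct a weighted comb in the square grid, and an initial partition, for which every order is exponentially slow. This construction borrows from~\cite{MT,MS,KV} the idea of a chain of stages, each of which runs the next one twice and waits for it to finish. Third, we show that the worst case on paths is $\Theta(Nn^2)$ for $N\ge9$ and $n\ge6N$. The upper bound combines a lattice argument in the style of Topkis~\cite{Topkis} with a variant of the classical count of sign changes for cooperative tridiagonal systems~\cite{Smillie}. All three lower bounds rest on one proposition, which realizes a class of coordinate descent processes exactly as gossip coverage on a tree.

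Section~\ref{sec:problem} sets up the coverage problem and Section~\ref{sec:review} recalls the algorithm. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:scal} translates them into convergence times, and Section~\ref{sec:concl} lists what remains open.

We write $[l,r]$ for the set of integers from $l$ to $r$, and $\phi(S)=\sum_{k\in S}\phi(k)$. A function on a finite subset of $\R$ is \emph{convex} if its slopes between consecutive points are nondecreasing. It is \emph{strictly unimodal} if it increases strictly up to its maximum and decreases strictly afterwards; this includes strictly increasing functions.

\section{Problem formulation}\label{sec:problem}

The environment is a connected graph $G=(Q,E,w)$ with $n=|Q|$ vertices, edge lengths $w_e>0$ and vertex weights $\phi(k)>0$. A total order on $Q$ is fixed for breaking ties. A nonempty set $S\subset Q$ is \emph{connected} if it induces a connected subgraph, and $d_S$ denotes distance in that subgraph. The cost of serving $S$ from $h\in S$, and the cost of $S$, are
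\[
\Hone(h;S)=\sum_{k\in S}d_S(h,k)\phi(k),\qquad C(S)=\min_{h\in S}\Hone(h;S).
\]

\begin{definition}[Partitions and their cost]
A \emph{connected $N$-partition} is a partition $p=\{p_1,\dots,p_N\}$ of $Q$ into connected sets, called \emph{territories}. Its cost is $\Hexp(p)=\sum_iC(p_i)$. Two territories are \emph{adjacent} if an edge joins them.
\end{definition}

Suppose that $S$ induces a tree, and let $S'_e$ and $S''_e$ be the two sides of its edge $e$. The edge contributes to $\Hone(h;S)$ its length times the weight of the side that does not contain $h$. Some vertex lies on a side of maximum weight of every edge~\cite{Goldman}. Any such vertex minimizes $\Hone(\cdot\,;S)$, and
\begin{equation}\label{eq:tree}
C(S)=\sum_e w_e\min\{\phi(S'_e),\phi(S''_e)\}.
\end{equation}
This remains true if some vertex weights are zero.

\section{Pairwise-optimal gossip graph coverage}\label{sec:review}

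We now recall the algorithm of~\cite{DCB}. It starts from any connected $N$-partition. At a \emph{meeting}, two robots with adjacent territories $p_i$ and $p_j$ take the following steps.

\medskip\hrule\smallskip
\centerline{\bf Pairwise-Optimal Rule}
\smallskip\hrule
\begin{enumerate}
\item[1:] Set $U=p_i\cup p_j$. Among the pairs $a<b$ in $U$ that minimize
\[
\mathcal D_U(a,b)=\sum_{k\in U}\phi(k)\min\{d_U(k,a),d_U(k,b)\},
\]
select the lexicographically first.
\item[2:] Set $W_a=\{k\in U: d_U(k,a)\le d_U(k,b)\}$ and $W_b=U\setminus W_a$.
\item[3:] If $C(W_a)+C(W_b)<C(p_i)+C(p_j)$, replace $p_i,p_j$ by $W_a,W_b$.
\end{enumerate}
\hrule\medskip

The factor $\phi(k)$ in step 1 is omitted in~\cite{DCB} and present in~\cite{DCFB}. The sets $W_a,W_b$ form a cheapest split of $U$ into two connected sets~\cite[Remark~3.4]{DCFB}. So after any meeting the two territories are a cheapest split of their union. The rule may swap the owners of the two sides, and we therefore identify territories by their location.

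\begin{definition}[Exchanges and pairwise optimality]
An \emph{exchange} is a meeting at which step 3 changes the partition. A partition is \emph{pairwise-optimal} if no exchange is possible.
\end{definition}

Each exchange lowers $\Hexp$, so there are finitely many. If every pair of robots keeps being selected, the team ends at a pairwise-optimal partition~\cite{DCB}.

\section{The number of exchanges}\label{sec:results}

We begin with the processes that gossip coverage can imitate.

\begin{definition}[Tree network]\label{def:net}
A \emph{tree network} is a finite rooted tree in which each node $j$ has a finite set $X_j\subset\R$ with $|X_j|\ge2$, a function $V_j:X_j\to\R$, and a strictly unimodal function $\sigma_j:X_j\to\R$. Writing $\pi(j)$ for the parent of $j$, we require the \emph{energy}
\[
J(x)=\sum_jV_j(x_j)-\sum_{j\ne\mathrm{root}}\sigma_{\pi(j)}(x_{\pi(j)})\,x_j,\qquad x\in\prod_jX_j,
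\]
to be convex in each variable separately. An \emph{update} of $j$ sets $x_j$ to a minimizer of $J$ with the other variables fixed.
\end{definition}

The environment associated with a network has the following shape. Let $X_j=\{\xi_0<\dots<\xi_q\}$. Node $j$ receives a \emph{home}, which is a path $a_0,\dots,a_q$. The \emph{door} of this home is the vertex $a_k$ for which $\sigma_j(\xi_k)$ is largest. One extra home, consisting of a single vertex that is also its door, serves as the parent of the root. The \emph{link} of $j$ is a path from the door of its parent to $a_0$, with interior vertices $z_1,\dots,z_q$ in this order. The result is a tree with
\begin{equation}\label{eq:size}
n=1+\sum_j\bigl(2|X_j|-1\bigr)
\end{equation}
vertices. There is one robot for each home, so $N$ is the number of nodes plus one.

A partition is \emph{standard} if it is obtained by deleting one edge from each link. Its \emph{state} $x$ is given by $x_j=\xi_k$, where $k$ is the number of vertices among $z_1,\dots,z_q$ on the parent's side. Every state occurs, and the adjacent pairs of territories correspond to the links.

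\begin{proposition}[Realization]\label{prop:real}
For every tree network there are positive edge lengths and vertex weights with the following property. From any standard partition, a meeting across the link of $j$ leads to a standard partition and acts on the state as an update of $j$. The property persists if edges are subdivided and the new vertices receive a sufficiently small positive weight.
\end{proposition}

For the upper bound, let $G$ be a path and number its vertices $1,\dots,n$ from left to right. This numbering need not be the order used to break ties. For $l<r$, steps 1 and 2 split $[l,r]$ into two intervals. Let $F(l,r)\in[l,r-1]$ be the last vertex of the left one.

\begin{proposition}[Monotone splits]\label{prop:mono}
On a path, if $l<r$, $l'<r'$, $l\le l'$ and $r\le r'$, then $F(l,r)\le F(l',r')$.
\end{proposition}

We can now state the main results. A \emph{tripod} is a tree with one vertex of degree three and all other degrees at most two. A \emph{comb} is an induced subgraph of the square grid formed by a horizontal path and vertical teeth attached at pairwise nonadjacent vertices of that path.

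\begin{theorem}[One junction, some order]\label{th:tripod}
For every $N\ge8$ there are a weighted tripod with at most $2N^2$ vertices, an initial connected $N$-partition, and a sequence of meetings that contains at least $2^{\sqrt{2N/3}-4}$ exchanges.
\end{theorem}

\begin{theorem}[Combs, every order]\label{th:comb}
For every even $N\ge4$ there is a comb with $O(N)$ vertices, unit edge lengths and teeth of bounded length, together with vertex weights and an initial connected $N$-partition, such that every sequence of meetings that reaches a pairwise-optimal partition contains at least $2^{N/2-1}$ exchanges.
\end{theorem}

\begin{theorem}[Corridors]\label{th:path}
The following statements hold.
\begin{enumerate}
\item On any weighted path with $n$ vertices, from any connected $N$-partition, every sequence of meetings contains at most $(N-1)\binom n2$ exchanges.
\item There is an absolute constant $c>0$ such that, for all $N\ge9$ and $n\ge6N$, some weighted path with at most $n$ vertices, initial connected $N$-partition and sequence of meetings give at least $cNn^2$ exchanges.
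\end{enumerate}
\end{theorem}

\begin{corollary}[Shapes with a polynomial bound]\label{cor:shape}
Let $K$ be a connected simple graph that is not a cycle. Consider all weighted subdivisions of $K$, all team sizes, all initial partitions and all sequences of meetings. The number of exchanges is bounded by a polynomial in the number of vertices if and only if $K$ is a path.
\end{corollary}

\begin{remark}
The lower bounds hold however ties between cheapest splits are broken. Theorem~\ref{th:path}(i) uses the lexicographic rule of step 1, with an arbitrary order on $Q$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We prove the results in the order in which they were stated.

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Translate each $X_j$ so that its minimum is $0$, and subtract a constant from each $\sigma_j$ so that its maximum is $0$. The resulting one-variable terms can be absorbed into the functions $V_j$, so $J$ keeps its form. When the children of $j$ are in state $0$, the dependence of $J$ on $x_j$ is $V_j$ plus an affine function. Hence $V_j$ is now convex.

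\emph{Weights.} Give the root depth $1$. Choose scales $m_1,m_2,\dots>0$ such that, for every node $j$ of depth $h$,
\begin{equation}\label{eq:scale}
m_{h+1}\sum_{c:\,\pi(c)=j}\max X_c<\frac{m_h}2\min_{1\le r\le q}(\xi_r-\xi_{r-1}).
\end{equation}
Fix such a node. Write $m=m_h$, $m'=m_{h+1}$ and $\mu_r=(\xi_{r-1}+\xi_r)/2$. With a large number $W$ to be chosen last, set
\begin{align*}
\phi(z_r)&=m(\xi_r-\xi_{r-1})\quad(1\le r\le q), & \phi(a_0)&=W,\\
\phi(a_r)&=\tfrac m2(\mu_{r+1}-\mu_r)\quad(0<r<q), & \phi(a_q)&=W+m\bigl(\xi_q-\tfrac{\mu_1+\mu_q}2\bigr).
\end{align*}
The extra home has weight $W$. We call the end vertices of homes \emph{heavy}. Give the edge $a_{r-1}a_r$ length $|\sigma_j(\xi_r)-\sigma_j(\xi_{r-1})|/m'$. By strict unimodality this is positive, and
\begin{equation}\label{eq:door}
d(a_k,\text{door of }j)=-\sigma_j(\xi_k)/m'.
\end{equation}

\emph{Centers.} Consider a standard partition with $x_j=\xi_k$. The territory containing the home of $j$ has weight $m(\xi_q-\xi_k)$ in the interior of its own link, and weight $m'x_c$ in the interior of the link of each child $c$. Ignore the children for a moment. At the edge $a_{r-1}a_r$, the weight on the side of $a_0$ minus the weight on the side of $a_q$ is
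\[
m(\xi_q-\xi_k)+\tfrac m2(\mu_r-\mu_1)-\tfrac m2(\mu_q-\mu_r)-m\bigl(\xi_q-\tfrac{\mu_1+\mu_q}2\bigr)=m(\mu_r-\xi_k).
\]
This is negative for $r\le k$ and positive for $r>k$. By~\eqref{eq:scale}, the children cannot change its sign. At every other edge of the territory, the side containing the home is heavier when $W$ is large. So $a_k$ minimizes $\Hone$ on the territory, whatever the lengths in the links are. Likewise, the extra home is a best center of its territory.

\emph{Lengths in the links.} For $\xi\in X_j$ define
\[
\Gamma_j(\xi)=\min_{0\le r\le q}\Bigl\{\sum_{s=0}^q\phi(a_s)d(a_s,a_r)+m(\xi_q-\xi)\,d(a_0,a_r)\Bigr\}.
\]
By the computation above, at $\xi=\xi_k$ the minimum is attained only at $r=k$. The expressions in braces are affine in $\xi$, so the slopes of $\Gamma_j$ between consecutive points strictly decrease. They do not depend on $W$, which contributes only $W\,d(a_0,a_q)$ to each expression. Let $2mt_k$ be the slope of $V_j-\Gamma_j$ between $\xi_{k-1}$ and $\xi_k$. Then $t_1<\dots<t_q$.

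Choose $D$ larger than every $|t_k|$ and than the length of every home, over all nodes. Give each link total length $2D$, with $z_k$ at distance $D+t_k$ from the parent's door.

\emph{The cost of a standard partition.} Split the distance from each link vertex to its center at the point where its route enters the home. Then $\Hexp$ is the sum over $j$ of three terms:
\begin{itemize}
\item $\Gamma_j(x_j)$, which accounts for travel inside the home of $j$ from the home itself and from its own link;
\item $-\sum_{c:\,\pi(c)=j}\sigma_j(x_j)x_c$, which by~\eqref{eq:door} accounts for travel inside that home from the links of the children;
\item the travel inside the link of $j$, which for $x_j=\xi_k$ equals
\[
\sum_{r\le k}\phi(z_r)(D+t_r)+\sum_{r>k}\phi(z_r)(D-t_r).
\]
\end{itemize}
From $k-1$ to $k$, the last term grows by $2mt_k(\xi_k-\xi_{k-1})$. It therefore equals $V_j(x_j)-\Gamma_j(x_j)$ plus a constant. Thus
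\begin{equation}\label{eq:cost}
\Hexp=J(x)+\text{constant}\qquad\text{on standard partitions.}
\end{equation}

\emph{Meetings.} Let $U$ be the union of the two territories that meet across the link of $j$, and let $\ell,\ell'<D$ be the lengths of their homes. A split of $U$ into two connected sets deletes one edge. If this edge is in the link of $j$, then~\eqref{eq:tree} gives cost $W(\ell+\ell')+O(1)$ as $W\to\infty$. Otherwise one piece contains the whole link and a heavy vertex on each side of it, and~\eqref{eq:tree} gives cost at least $2DW$. So for large $W$ every cheapest split leaves a standard partition. By~\eqref{eq:cost}, its value of $x_j$ minimizes $J$. The other variables do not change.

Finally, subdivide edges and give the new vertices weight $\delta$. For $\delta=0$, formula~\eqref{eq:tree} shows that~\eqref{eq:cost} and the preceding paragraph still hold. There are finitely many sets $U$ and splits, and their costs are continuous in $\delta$. For small $\delta>0$, every cheapest split is therefore also a cheapest split for $\delta=0$.
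\end{proof}

\begin{remark}\label{rem:lengths}
The edge lengths in the home and link of $j$ depend only on $X_j$, on $D$, and on the normalized functions $V_j/m$ and $\sigma_j/m'$. They are rational when these data are.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Write pairs from left to right. Let $(a,b)$ and $(a',b')$ be the pairs selected for $I=[l,r]$ and $I'=[l',r']$. Let $P^-$ and $P^+$ be their componentwise minimum and maximum. Then $P^-$ is a pair of distinct vertices of $I$, and $P^+$ is such a pair in $I'$. We claim that
\begin{equation}\label{eq:sub}
\mathcal D_I(P^-)+\mathcal D_{I'}(P^+)\le\mathcal D_I(a,b)+\mathcal D_{I'}(a',b').
\end{equation}

We compare the contributions of one vertex $k$, writing $\delta_y=d(k,y)$. If $k\in I\setminus I'$, then $k<a'<b'$. Replacing $a$ by $\min\{a,a'\}$ and $b$ by $\min\{b,b'\}$ increases neither distance from $k$. The case $k\in I'\setminus I$ is symmetric.

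Let $k\in I\cap I'$. If the two pairs are comparable componentwise, there is nothing to prove. Otherwise they are nested, say $a<a'<b'<b$, and we need
\[
\min\{\delta_a,\delta_{b'}\}+\min\{\delta_{a'},\delta_b\}\le\min\{\delta_a,\delta_b\}+\min\{\delta_{a'},\delta_{b'}\}.
\]
By reflection we may assume $\delta_{b'}\le\delta_{a'}$. Then $k>a'$, so $\delta_{a'}\le\delta_a$. The left side is at most $\delta_{b'}+\min\{\delta_a,\delta_b\}$, which is the right side. This proves~\eqref{eq:sub}.

It follows that $P^-$ is optimal for $I$ and $P^+$ is optimal for $I'$. Give the vertex of rank $s$ in the tie-breaking order the score $2^{-s}$. The lexicographically first optimal pair is the unique optimal pair of largest total score. The scores of $P^-$ and $P^+$ have the same sum as those of $(a,b)$ and $(a',b')$. Hence $P^-=(a,b)$, that is, $a\le a'$ and $b\le b'$.

If the two pairs are equal, they give the same boundary. Otherwise the metric midpoint of $a,b$ lies strictly to the left of that of $a',b'$. The vertex $F(l,r)$ is at or to the left of the first midpoint, and $F(l',r')+1$ is at or to the right of the second. So $F(l,r)\le F(l',r')$.
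\end{proof}

The next proof stores a pattern of values in one leg of a tripod. Sending the pattern through the junction produces a slightly shorter pattern in each of the other two legs.

\begin{proof}[Proof of Theorem~\ref{th:tripod}]
Let $M\ge1$ be the largest integer such that $L=M(M+3)/2$ satisfies $3L+2\le N$. Maximality gives $M>\sqrt{2N/3}-3$. Take a tree with $N-1$ nodes, consisting of a hub and three legs of at least $L$ nodes each. The \emph{level} of a node is its distance from the hub. Use the energy
\[
J(x)=\tfrac12\sum_jx_j^2-\tfrac18\sum_{\{i,j\}\text{ adjacent}}x_ix_j .
\]
Call one eighth of the sum of the values at the neighbors of $j$ the \emph{target} of $j$. An update moves $x_j$ to a point of $X_j$ nearest to its target. We choose the sets $X_j$ below. Until then, updates are over $\R$ and hit the target exactly.

\emph{Slots and packets.} Let $b_m=m(m+1)/2$. For $1\le m\le M$, \emph{slot} $m$ of a leg consists of the $m+1$ nodes at levels $b_m,\dots,b_{m+1}-1$. The nodes at levels $b_1,\dots,b_{M+1}$, where they exist, are \emph{shields}. We will define nonzero vectors
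\[
s^m=(0,s^m_1,\dots,s^m_m),
\]
called \emph{packets}, starting from $s^1=(0,1)$. Entries are listed outward from the hub. For a leg $A$, a state is \emph{$(m,A)$-ready} if all shields are zero, all nodes at levels below $b_m$ are zero, and slot $m$ of $A$ holds $s^m$.

\emph{Transfer.} Let $m\ge2$, and start from an $(m,A)$-ready state, with $s^m_1,\dots,s^m_m$ regarded as unknowns. For $r=1,\dots,m$ in turn, perform the following sweep. Update the nodes of $A$ from level $b_m+r-1$ down to level $1$. Then update the hub. Then update the nodes of each other leg from level $1$ up to level $b_m-r$.

These sweeps read only slot $m$ of $A$ and nodes at levels at most $b_m$. Every value written is therefore a linear function of the unknowns that does not depend on the rest of the state. The two other legs receive identical values.

The unknown $s^m_r$ is first read at the start of sweep $r$. That sweep carries it along $2b_m$ updates to level $b_m-r$ of each other leg. The value written there is
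\[
8^{-2b_m}s^m_r+\text{a linear combination of }s^m_1,\dots,s^m_{r-1},
\]
and later sweeps do not change it. The levels $b_m-1,\dots,b_m-m$ are exactly slot $m-1$. The system is triangular, so there is a unique choice of $s^m$ for which the transfer leaves $s^{m-1}$ in slot $m-1$ of both other legs. This defines $s^m$. It is nonzero because $s^{m-1}$ is.

\emph{The sets $X_j$.} Let $X_j$ consist of $0$, $1$, the packet entry at the level of $j$ if there is one, and all values written at that level, in any leg, by the transfers for $m=2,\dots,M$. There are $M(M+1)/2-1$ sweeps, and each writes at most two distinct values at a given level. So $|X_j|\le M(M+1)+1\le N$. With these finite sets the transfers run exactly as before, since every target met belongs to the relevant set.

\emph{Erasure.} Let $R$ be a set of nodes all of whose outside neighbors have value zero. Since $0\in X_j$, an update with target $y$ produces a value of modulus at most $2|y|$. For $j\in R$ this is at most $\frac34\max_{i\in R}|x_i|$. Updating every node of $R$ once therefore multiplies this maximum by at most $3/4$. The sets $X_j$ are finite, so repeated updates make every value in $R$ zero. We call this \emph{erasing} $R$.

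\emph{Recursion.} We claim that from any $(m,A)$-ready state there is a sequence of updates, at least $2^m-1$ of which change a value, whose only net effect is to set slot $m$ of $A$ to zero.

For $m=1$, erase that slot. For $m\ge2$, let $B$ and $B'$ be the other legs, and perform the transfer. Then erase the set consisting of the hub, the nodes of $A$ at levels below $b_{m+1}$, and the nodes of $B$ and $B'$ at levels below $b_{m-1}$. This is possible because the shield of $A$ at level $b_{m+1}$, if it exists, is untouched, and because $s^{m-1}$ begins with $0$. At least one value has changed so far, since $s^m\neq0$.

The state is now both $(m-1,B)$-ready and $(m-1,B')$-ready. Apply the induction hypothesis to $B$ and then to $B'$. The net effect is as claimed, and the number of changes is at least $1+2(2^{m-1}-1)=2^m-1$.

Root the network at the far end of one leg, and take $\sigma_j(x)=x/8$. Every door is the last vertex of its home, and only the hub has two children. So the associated environment is a tripod, with at most $2N^2$ vertices by~\eqref{eq:size}. Apply Proposition~\ref{prop:real} and start from an $(M,A)$-ready state. Each change of a value is an exchange, and $2^M-1\ge2^{M-1}\ge2^{\sqrt{2N/3}-4}$.
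\end{proof}

The preceding proof relies on the order of meetings to protect the shields. To obtain a bound for every order, we place some doors in the middle of their homes. As the center of a territory crosses such a home, it first approaches the door and then recedes from it, so the next territory is pushed in both directions.

\begin{proof}[Proof of Theorem~\ref{th:comb}]
Let $N=2S+2$. The network is a path with variables
\[
u_1,v_1,u_2,v_2,\dots,u_S,v_S,u_{S+1},\qquad u_s\in[-5,5],\quad v_s\in[-4,4],
\]
rooted at $u_1$. Put $\eta=10^{-4}$ and $\gamma=\eta/10$. Define even functions $\tau$ and $P$ on $[-4,4]$ by $P(0)=0$ and
\[
\begin{array}{c|ccccc}
k&0&1&2&3&4\\\hline
\tau(k)&1.2&1.1&1&-1&-1.1\\
P(k)-P(k-1)&&0.5&1-4.5\gamma&2.5&4+4.5\gamma
\end{array}
\]
With the convention $\tau(v_0)=1$, the energy is
\[
J=\sum_{s=1}^S\eta^s\Bigl(\tfrac12u_s^2+P(v_s)-u_sv_s-\tau(v_{s-1})u_s\Bigr)-\eta^{S+1}\tau(v_S)u_{S+1}.
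\]
Here $\sigma(u)=\eta^su$ at $u_s$ and $\sigma(v)=\eta^{s+1}\tau(v)$ at $v_s$. Both are strictly unimodal.

\emph{The updates.} The energy is convex in each $u_s$, with unique minimizer
\begin{equation}\label{eq:u}
u_s=v_s+\sgn\tau(v_{s-1})\quad(s\le S),\qquad u_{S+1}=5\sgn\tau(v_S).
\end{equation}
Fix $s\le S$ and write $u=u_s$, $v=v_s$ and $y=u_{s+1}$. An update of $v$ minimizes $P(v)-\eta\tau(v)y-uv$. The function $P-\eta y\tau$ is even, and its increments from $k-1$ to $k$, for $k=1,\dots,4$, are
\[
0.5+\gamma y,\qquad 1+\gamma(y-4.5),\qquad 2.5+20\gamma y,\qquad 4+\gamma(y+4.5).
\]
These numbers are positive and increasing, so $J$ is convex in $v$. None is an integer, so the minimizer is unique. It has the sign of $u$, and its modulus is the number of increments below $|u|$:
\begin{equation}\label{eq:v}
\begin{array}{c|c|c|c|c|c|c}
|u|&0&1&2&3&4&5\\\hline
|v|&0&1\text{ if }y=5,\text{ else }2&2&3&4\text{ if }y=-5,\text{ else }3&4
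\end{array}
\end{equation}
Start with every $u_s=-5$ and every $v_s=-4$. By~\eqref{eq:u} and~\eqref{eq:v}, at all times and for all $s\le S$, if $u_s=\pm5$ then $v_s=\pm4$.

\emph{Doubling.} Suppose that $u=-5$ at time $t$ and $u=5$ at a later time $t'$. Then $v=-4$ at time $t$ and $v=4$ at time $t'$. Let $t_1$ be the first time after $t$ with $v\ge-1$. Until then $v\le-2$, so $u\le-1$ by~\eqref{eq:u}. By~\eqref{eq:v}, the update at $t_1$ must have $u=-1$ and $y=5$, and it gives $v=-1$.

Let $t_2\in(t_1,t']$ be the first time after $t$ with $v=4$. Until then $v\le3$, so $u\le4$. By~\eqref{eq:v}, the update at $t_2$ must have $y=-5$.

Thus, during any passage of $u_s$ from $-5$ to $5$, the variable $u_{s+1}$ takes the value $5$ and later the value $-5$. Changing the signs of $u$ and $v$ in the argument gives the same conclusion for a passage from $5$ to $-5$. Since $u_{s+1}$ starts at $-5$, if $u_s$ makes $T$ successive passages between its extreme values, then $u_{s+1}$ makes at least $2T$.

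\emph{The final state.} Consider a state that no update changes. We show by downward induction that $u_s=5\sgn\tau(v_{s-1})$. For $s=S+1$ this is~\eqref{eq:u}. For $s\le S$, the induction hypothesis says that $y=5$ if $|v|\le2$ and $y=-5$ otherwise. By~\eqref{eq:u}, $v\ne u$. According to~\eqref{eq:v}, this requires one of three cases: $|v|=2$ and $y\ne5$; or $|v|=3$ and $y\ne-5$; or $|u|=5$. The first two are excluded. In the third, $\sgn u=u-v=\sgn\tau(v_{s-1})$, as required.

In particular $u_1=5$. So on the way to such a state $u_1$ makes at least one passage, and $u_{S+1}$ makes at least $2^S$.

\emph{The environment.} Apply Proposition~\ref{prop:real} with $m_h=100^{-h}$, which satisfies~\eqref{eq:scale}. Both the scales and the terms of the energy are multiplied by $\eta$ from one stage to the next. The data in Remark~\ref{rem:lengths} are therefore rational and range over a finite set independent of $S$, and $D$ can be a fixed integer. So all edge lengths are bounded integer multiples of one fixed unit.

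Subdivide the edges into pieces of that unit, give the new vertices a sufficiently small weight, and rescale the unit to $1$. The resulting tree has $O(N)$ vertices. It consists of a main path and one tooth for each $v_s$, namely the part of its home beyond the door. The teeth have bounded length and are attached at nonadjacent vertices, so the tree is a comb.

The state of a pairwise-optimal standard partition is unchanged by every update. Each passage of $u_{S+1}$ requires an exchange, and $2^S=2^{N/2-1}$.
\end{proof}

The upper bound on paths uses potentials that ignore the size of the weights. Call a set $Z\subset[1,n]$ \emph{separated} if, whenever an interval $[l,r]$ contains at least two elements of $Z$, both $[l,F(l,r)]$ and $[F(l,r)+1,r]$ meet $Z$.

For $\alpha<\beta$ define a set $Z_{\alpha\beta}=\{\dots<e_{-1}<e_0<e_1<\cdots\}$ by $e_0=\alpha$, $e_1=\beta$ and
\begin{align*}
e_{k+1}&=\min\{r>e_k: F(e_{k-1},r)\ge e_k\}&&(k\ge1),\\
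e_{k-1}&=\max\{l<e_k: F(l,e_{k+1})<e_k\}&&(k\le0).
\end{align*}
Here $l$ and $r$ range over $[1,n]$, and each recursion stops when its set is empty.

\begin{lemma}\label{lem:sep}
Each set $Z_{\alpha\beta}$ is separated.
\end{lemma}

\begin{proof}
Let $v=e_k$, and let $v^-$ and $v^+$ be the preceding and following elements, taken to be $0$ and $n+1$ when they do not exist. We claim that, for $1\le l<r\le n$:
\begin{itemize}
\item[(a)] if $v^-<l\le v$ and $r\ge v^+$, then $F(l,r)\ge v$;
\item[(b)] if $l\le v^-$ and $v\le r<v^+$, then $F(l,r)<v$.
\end{itemize}
Both follow from Proposition~\ref{prop:mono} and the definition of the $e_k$. For $k\ge1$ we have $F(l,r)\ge F(v^-,v^+)\ge v$ in (a), and $F(l,r)\le F(v^-,r)<v$ in (b). For $k\le0$ we have $F(l,r)\ge F(l,v^+)\ge v$ in (a), and $F(l,r)\le F(v^-,v^+)<v$ in (b).

If $[l,r]$ contains at least two elements of $Z_{\alpha\beta}$, apply (a) to the first of them and (b) to the last.
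\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
(i) Let $\Phi_{\alpha\beta}\in[1,N]$ be the number of territories that meet $Z_{\alpha\beta}$. No exchange decreases it. Indeed, if the union of the two territories contains at most one element of $Z_{\alpha\beta}$, the number is unchanged. Otherwise both new territories meet $Z_{\alpha\beta}$, by Lemma~\ref{lem:sep}.

In every exchange one territory $[\alpha,\beta]$ shrinks, and necessarily $\alpha<\beta$. Suppose it is the left one, so that the union is $[\alpha,r]$ with $F(\alpha,r)<\beta$. By Proposition~\ref{prop:mono}, the element of $Z_{\alpha\beta}$ after $\beta$, if there is one, exceeds $r$. So before the exchange the right territory misses $Z_{\alpha\beta}$, and after it both territories meet $Z_{\alpha\beta}$. Hence $\Phi_{\alpha\beta}$ increases.

If the shrinking territory is the right one, the union is $[l,\beta]$ with $F(l,\beta)\ge\alpha$. The element before $\alpha$, if there is one, is then less than $l$, and again $\Phi_{\alpha\beta}$ increases. Each of the $\binom n2$ intervals can therefore be the shrinking territory at most $N-1$ times.

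(ii) Let $K=\lfloor(N-7)/2\rfloor$ and let $q\ge2$ be even. The network is a path with variables
\[
L_K,\dots,L_1,\ g,\ h,\ u,\ v,\ h',\ g',\ R_1,\dots,R_K,
\]
followed by one more variable $R_{K+1}$ if $N$ is even. With $\varepsilon=1/(5q)$, assign ranges and \emph{targets} as follows, omitting terms that do not exist at the two ends:
\[
\begin{array}{c|c|c@{\qquad\qquad}c|c|c}
&\text{range}&\text{target}&&\text{range}&\text{target}\\\hline
L_k&\{-1,1\}&L_{k+1}+\varepsilon L_{k-1}&R_k&\{-1,1\}&R_{k+1}+\varepsilon R_{k-1}\\
g&[0,q]&L_1+h&g'&[-q,0]&R_1+h'\\
h&[0,q]&g+\varepsilon u&h'&[-q,0]&g'+\varepsilon v\\
u&[0,2q]&h+v&v&[0,q]&h'+u
\end{array}
\]
Here $L_0=g$ and $R_0=g'$.

Number the variables along the path. The target of $x_j$ has the form $\lambda_jx_{j-1}+\rho_jx_{j+1}$ with positive coefficients. Choose $\kappa_j>0$ successively so that $\kappa_j\rho_j=\kappa_{j+1}\lambda_{j+1}$, and put
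\[
J=\tfrac12\sum_j\kappa_jx_j^2-\sum_j\kappa_j\rho_jx_jx_{j+1}.
\]
An update then moves a variable to a point of its range nearest to its target. Root the network at $L_K$. All the $\sigma_j$ can be taken increasing, so the associated environment is a path. By~\eqref{eq:size} it has $3N+14q-14$ vertices.

Every term containing $\varepsilon$ has modulus less than $1/2$. So the following operations are available whenever the result is in range.
\begin{itemize}
\item Updating $g$ and then $h$ adds $L_1$ to $h$.
\item Updating $g'$ and then $h'$ adds $R_1$ to $h'$.
\item Updating $u$ and then $v$ adds $h+h'$ to $v$.
\item Updating $L_1,\dots,L_{K-1}$ in this order replaces each of these $L_k$ by the old $L_{k+1}$. The same holds for the $R_k$.
\end{itemize}

Start with $L_k=(-1)^{k-1}$, $R_k=(-1)^k$ and all other variables $0$. Raise $h$ once, so that $h+h'=1$, and run $v$ from $0$ to $q$ in unit steps. Lower $h'$ twice, so that $h+h'=-1$, and run $v$ back to $0$. Raise $h$ once more. This block changes $v$ exactly $2q$ times and adds $(2,-2)$ to $(h,h')$. After $q/2$ blocks we have $(h,h')=(q,-q)$, and $v$ has changed $q^2$ times.

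Now shift the $L_k$ and the $R_k$, which reverses the signs of $L_1$ and $R_1$. Repeat the blocks with the roles of $h$ and $h'$ interchanged. This returns $(h,h')$ to $(0,0)$ with another $q^2$ changes of $v$. The initial signs allow $K$ such phases, which gives at least $Kq^2$ exchanges by Proposition~\ref{prop:real}.

Take the largest even $q$ with $3N+14q-14\le n$. For $N\ge9$ and $n\ge6N$ we have $q>(n-3N-14)/14\ge n/60$ and $K\ge N/10$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
For a path use Theorem~\ref{th:path}(i) and $N\le n$. Otherwise $K$ has a vertex of degree at least three. Subdivide three edges at this vertex so that it and the new vertices induce the tripod of Theorem~\ref{th:tripod}. Give each remaining vertex to an additional robot that takes part in none of the meetings. Costs are computed in induced subgraphs, so the same exchanges occur, on a graph with $O(N^2)$ vertices.
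\end{proof}

\section{Scalability properties}\label{sec:scal}

In the model of~\cite{DCB}, one pair of robots is selected at each time step. On a path, suppose that every pair is selected in every window of $\Delta$ steps. Until the partition is pairwise-optimal, each such window contains an exchange, so the team converges within $\Delta(N-1)\binom n2$ steps. If instead every pair has conditional probability at least $\rho$ at every step, the expected time is at most $\rho^{-1}(N-1)\binom n2$. On the comb of Theorem~\ref{th:comb}, from its given initial partition, every selection process needs at least $2^{N/2-1}$ steps. This includes a central scheduler that sees the whole state.

The slow examples need weights or lengths of very different magnitudes. If all of them are integers, each exchange lowers the cost by at least one, so there are at most $\phi(Q)\sum_ew_e$ exchanges. In particular, our lower bounds do not apply to occupancy grids with uniform vertex weights.

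\section{Conclusions}\label{sec:concl}

With arbitrary weights, pairwise-optimal gossip coverage makes $O(Nn^2)$ exchanges in a corridor, and this order is attained. One junction allows a superpolynomial number of exchanges under an unfavorable order of meetings. A corridor with short side passages can force an exponential number under every order.

We have not settled the cycle, which is the only shape left out of Corollary~\ref{cor:shape}. We also do not know whether a bounded number of junctions can make every order slow, or whether the exponent $\sqrt N$ in Theorem~\ref{th:tripod} can be raised to order $N$.

\end{document}
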